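# A Short Proof of Selection Consistency for Twohit in Sparse Regression Models with Time Series and Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chiou, Guo and Ing (2020) showed that their two-stage greedy procedure, Twohit, consistently selects the regression and dispersion variables of a high-dimensional model with short-memory, long-memory, or conditionally heteroscedastic errors. We give a short, self-contained proof in their setting, with standardized covariates, known intercepts, and nonempty relevant sets, under their moment, design, sparsity, signal strength, small-ball, and tuning conditions. One sup-norm inequality for least squares coefficients handles forward selection, stopping, and trimming in both stages. No convergence rate for the greedy algorithm is needed. The proof also permits larger penalties and more dispersion variables, and removes the extra moment requirement in the second stage.

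**Keywords:** Heteroscedasticity, Information criterion, Long memory, Orthogonal greedy algorithm, Selection consistency

## 1 Introduction

Consider observations from the model

$$
y_t=\beta_0+\sum_{j=1}^{p_{\rm L}}\beta_jx_{tj}+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\exp\Big\{\alpha_0+\sum_{j=1}^{p_{\rm D}}\alpha_jz_{tj}\Big\},\tag{1}
$$

for $t=1,\dots,n$. The dimensions of $\boldsymbol x_t=(x_{tj})$ and $\boldsymbol z_t=(z_{tj})$ may exceed $n$. The aim is to recover $N_{\rm L}=\{j\ge1:\beta_j\ne0\}$ and $N_{\rm D}=\{j\ge1:\alpha_j\ne0\}$ under either of two specifications.

**Model I.** Here $\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j}$ with $\psi_0=1$. The $w_t$ are i.i.d. with mean 0 and variance 1, and are independent of $\{(\boldsymbol x_t,\boldsymbol z_t)\}$. Either $\sum_j|\psi_j|<\infty$, in which case we put $d=0$, or $\psi_j=O(j^{d-1})$ for some $0<d<1/2$.

**Model II.** Here $\{\epsilon_t,\mathcal F_t\}$ is a martingale difference sequence with $E\epsilon_t^2=1$, the pair $(\boldsymbol x_t,\boldsymbol z_t)$ is $\mathcal F_{t-1}$-measurable, and $\{\boldsymbol z_t\}$ is independent of $\{\epsilon_t\}$. We put $d=0$.

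Chiou, Guo and Ing (2020), hereafter CGI, proposed Twohit for this problem. It applies the OGA+HDIC+Trim method of Ing and Lai (2011) first to the response and then to the logarithms of the truncated squared residuals. Their main result, Theorems 2 and 3 of their paper, is that both sets are recovered with probability tending to one under the conditions recalled in Section 3. Our references to CGI follow the manuscript of December 13, 2019.

Their proof follows Ing and Lai (2011). It compares the path of the orthogonal greedy algorithm (OGA) with a population algorithm, derives a prediction bound, and deduces sure screening. It then treats underfitting, overfitting, and trimming separately, and repeats these steps for the dispersion function. Later work also rests on convergence rates. Ing (2020) uses the population algorithm, Chen et al. (2025) prove a corresponding prediction bound for forward regression, and Huang et al. (2025) work through a noiseless algorithm.

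We replace this chain by one inequality. Consider a regression with relevant set $N$, and let $\rho$ be the largest absolute sample inner product between a regressor and the error. Under the design conditions of CGI, with probability tending to one, the least squares fit on a set $J$ satisfies

$$
\|\boldsymbol\beta-\hat{\boldsymbol\beta}(J)\|_\infty\le L\Big\{\rho+\max_{j\in N\setminus J}|\langle \boldsymbol X_j,\boldsymbol R_J\rangle_n|\Big\}\tag{2}
$$

whenever the size of $J\cup N$ does not exceed the iteration limit. Here $L$ is a constant and $\boldsymbol R_J$ is the residual vector. If $J$ misses a relevant variable, the left side is large, so the next greedy step makes a large gain. If $J$ contains $N$, the right side is $L\rho$, so any irrelevant variable can be deleted at little cost. A penalty between these two levels makes every decision of the procedure correct.

Several ingredients have precedents. Bounding the number of forward steps through a minimum gain per step is the idea of Wang (2009). Cheng et al. (2016, 2018) use such gains to show that an information criterion keeps falling while a relevant variable is missing. Deterministic one-step analyses appear in Zhang (2011) and Kozbur (2020). These arguments rely on eigenvalue bounds. Such a bound controls the cost of deleting an irrelevant variable by a multiple of $\sharp(J)\rho^2$, and the penalty of CGI need not absorb the factor $\sharp(J)$. The sup-norm in (2) avoids that factor. Sup-norm conditions on Gram matrices are familiar from Lounici (2008), Wainwright (2009), and Chen et al. (2026). Our observation is that the assumptions of CGI already supply such a condition, and that it settles all three steps of their procedure.

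Section 2 recalls Twohit, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole consistency proof. Appendix B, which that proof does not use, recovers the prediction bound of CGI.

Throughout, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ are the usual vector norms. For $\boldsymbol a,\boldsymbol b\in\mathbb R^n$, put $\langle\boldsymbol a,\boldsymbol b\rangle_n=n^{-1}\boldsymbol a^\top\boldsymbol b$ and $\|\boldsymbol a\|_n^2=\langle\boldsymbol a,\boldsymbol a\rangle_n$. The size of a set $J$ is $\sharp(J)$, and a maximum over the empty set is 0. The letter $C$ denotes constants free of $n$, and $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from 0 and $\infty$. We write $\theta=1/2-d$ and usually suppress dependence on $n$.

## 2 Methodology

Take a response $\boldsymbol y\in\mathbb R^n$ and a design $\boldsymbol X=(\boldsymbol X_1,\dots,\boldsymbol X_p)$. Let $\hat{\boldsymbol\beta}(J)\in\mathbb R^p$ be the least squares coefficient vector supported on $J$, and define

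$$
\boldsymbol R_J=\boldsymbol y-\boldsymbol X\hat{\boldsymbol\beta}(J),\qquad S(J)=\|\boldsymbol R_J\|_n^2,\qquad \mu_j(J)=\frac{|\langle\boldsymbol X_j,\boldsymbol R_J\rangle_n|}{\|\boldsymbol X_j\|_n}.
$$

Given an iteration limit $K$ and a penalty $G>0$, put $\bar K=\min\{K,p\}$ and

$$
{\rm HDIC}(J)=n\log S(J)+\sharp(J)G.
$$

**Algorithm: OGA+HDIC+Trim**

1. (OGA). Start from $\hat J_0=\emptyset$. For $k=1,\dots,\bar K$, form $\hat J_k$ by adding to $\hat J_{k-1}$ a new index that maximizes $\mu_j(\hat J_{k-1})$.
2. (HDIC). Let $\hat k$ minimize ${\rm HDIC}(\hat J_k)$ over $1\le k\le\bar K$.
3. (Trim). If $\hat k=1$, return $\hat N=\hat J_1$. Otherwise return
$$\hat N=\{j\in\hat J_{\hat k}:{\rm HDIC}(\hat J_{\hat k}\setminus\{j\})>{\rm HDIC}(\hat J_{\hat k})\}.$$

We adopt the normalizations under which CGI state their theorems. The series $\{\boldsymbol x_t\}$ and $\{\boldsymbol z_t\}$ are covariance stationary with zero means and unit variances, $\beta_0=0$, and $\tilde\alpha_0=\alpha_0+E\log\epsilon_t^2$ is known. The data are therefore not centered at sample means. The conditions on $\boldsymbol z_t$ and $\tilde\alpha_0$ concern only the second stage.

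The first stage of Twohit runs the algorithm on $(y_t)$ and $(x_{tj})$ with $(K,G)=(K_{\rm L},G_{\rm L})$. Call its output $\hat N_{\rm L}$, and let $\hat\eta_t$ be the residuals of the fit on $\hat N_{\rm L}$.

The second stage forms $r_t=\log\max\{\hat\eta_t^2,\underline c_n\}$ for a truncation level $\underline c_n>0$. It runs the algorithm on $(r_t-\tilde\alpha_0)$ and $(z_{tj})$ with $(K,G)=(K_{\rm D},G_{\rm D})$ and returns $\hat N_{\rm D}$. By (1),

$$
r_t-\tilde\alpha_0=\sum_{j=1}^{p_{\rm D}}\alpha_jz_{tj}+\varepsilon_t+\Theta_t,\tag{3}
$$

where $\varepsilon_t=\log\epsilon_t^2-E\log\epsilon_t^2$ and $\Theta_t=r_t-\log\eta_t^2$.

## 3 Theoretical Properties

The relevant sets are taken to be nonempty. This is tacit in CGI, whose algorithm does not allow $\hat k=0$.

### 3.1 Consistency in Selecting $N_{\rm L}$

Let $\boldsymbol\Gamma=E(\boldsymbol x_t\boldsymbol x_t^\top)$. Write $\boldsymbol\Gamma(J)$ for its principal submatrix on $J$, and $\boldsymbol g_i(J)=(\Gamma_{ji})_{j\in J}$. We keep the labels that CGI give their assumptions. All moment bounds are uniform in $n$, $t$, and the variable indices.

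**(A1)** For some $q_1\ge2$, the following holds.

- (a) In Model I, $E|w_1|^{\max\{q_1,4\}}$, $E\sigma_t^{2q_1}$, and $E|x_{tj}|^{2q_1}$ are bounded.
- (b) In Model II, $E|\epsilon_t|^{3q_1}$, $E\sigma_t^{3q_1}$, and $E|x_{tj}|^{3q_1}$ are bounded, and $\{\epsilon_t^2\}$ is stationary with ${\rm cov}(\epsilon_1^2,\epsilon_{1+k}^2)\to0$.

**(A2)** $E|n^{-1/2}\sum_{t=1}^n(x_{ti}x_{tj}-\Gamma_{ij})|^{2q_2}\le C$ for some $q_2\ge2$.

**(A3)** $\rho_{\rm L}:=n^{-\theta}p_{\rm L}^{1/\underline q}\to0$ for some $0<\underline q<\min\{q_1,q_2\}$.

**(A4)** $\sum_{j=1}^{p_{\rm L}}|\beta_j|\le C$.

**(A5)** There are constants $\delta,M>0$ such that, for large $n$, whenever $1\le\sharp(J)\le K_{\rm L}$ and $i\notin J$,

$$
\lambda_{\min}(\boldsymbol\Gamma(J))>\delta,\qquad\|\boldsymbol\Gamma^{-1}(J)\boldsymbol g_i(J)\|_1\le M.
$$

**(A6)** For some $0\le\gamma_{\rm L}<\theta$, we have $n^{\gamma_{\rm L}}\rho_{\rm L}\to0$ and $\liminf_n n^{\gamma_{\rm L}}\min_{j\in N_{\rm L}}\beta_j^2>0$.

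**Theorem 1.** *In Model I or Model II, suppose that $N_{\rm L}\neq\emptyset$, that (A1)–(A6) hold, and that*

$$
\frac1n\sum_{t=1}^n(\sigma_t^2-E\sigma_t^2)=o_p(1),\qquad\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\sigma_t^2>0.\tag{4}
$$

*If*

$$
K_{\rm L}\asymp\rho_{\rm L}^{-1},\qquad n\rho_{\rm L}^2=o(G_{\rm L}),\qquad G_{\rm L}=o(n^{1-\gamma_{\rm L}}),\tag{5}
$$

*then $P(\hat N_{\rm L}=N_{\rm L})\to1$.*

This contains Theorem 2 of CGI, which imposes the stronger restriction $G_{\rm L}=o(n^{1-2\gamma_{\rm L}})$.

### 3.2 Consistency in Selecting $N_{\rm D}$

The second stage requires a small-ball condition and analogues of the preceding assumptions.

**(A0′)** There are $\tau,\delta_1>0$ such that $\sup_tP(\eta_t^2<s)\le Cs^\tau$ for $0<s<\delta_1$.

**(A1′)** For some $q_3\ge4$, we have $E|\log\epsilon_t^2|^{q_3}\le C$ and, for all real $\xi_1,\dots,\xi_n$,
$$E\Big|\sum_{t=1}^n\xi_tz_{tj}\Big|^{q_3}\le C\Big(\sum_{t=1}^n\xi_t^2\Big)^{q_3/2}.$$

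**(A2′)** $E|n^{-1/2}\sum_{t=1}^n(z_{ti}z_{tj}-Ez_{ti}z_{tj})|^{2q_4}\le C$ for some $q_4\ge2$.

**(A3′)** $\rho_{\rm D}:=n^{-\kappa}p_{\rm D}^{1/q}\to0$ for some $0<q\le\min\{q_3,q_4\}$ and $0<\kappa<\theta\min\{1,\tau/2\}$.

**(A4′)** $\sum_{j=1}^{p_{\rm D}}|\alpha_j|\le C$.

**(A5′)** Condition (A5) holds with $E(\boldsymbol z_t\boldsymbol z_t^\top)$ and $K_{\rm D}$ in place of $\boldsymbol\Gamma$ and $K_{\rm L}$.

**(A6′)** For some $0\le\gamma_{\rm D}<\kappa$, we have $n^{\gamma_{\rm D}}\rho_{\rm D}\to0$ and $\liminf_n n^{\gamma_{\rm D}}\min_{j\in N_{\rm D}}\alpha_j^2>0$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold with $\gamma_{\rm L}=0$, that $N_{\rm D}\ne\emptyset$, that (A0′)–(A6′) hold, and that*

$$
\frac1n\sum_{t=1}^n(\varepsilon_t^2-E\varepsilon_t^2)=o_p(1),\qquad\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\varepsilon_t^2>0.\tag{6}
$$

*If $\underline c_n\asymp n^{-\theta}$ and*

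$$
K_{\rm D}\asymp\rho_{\rm D}^{-1},\qquad n\rho_{\rm D}^2=o(G_{\rm D}),\qquad G_{\rm D}=o(n^{1-\gamma_{\rm D}}),\tag{7}
$$

*then $P(\hat N_{\rm L}=N_{\rm L},\ \hat N_{\rm D}=N_{\rm D})\to1$.*

This contains Theorem 3 of CGI, as the following comparisons show.

(1). CGI also assume $\gamma_{\rm L}=0$ for the second stage. They further require $q_1$ to be sufficiently large, whereas any $q_1\ge2$ is allowed here.

(2). Their manuscript omits "$=o(1)$" from (A3) and does not display the ranges of $q$ and $\kappa$ in (A3′). In their proofs, $q$ is the counterpart of $\underline q$, and the proof of their Lemma S1.4 gives the range
$$0<\kappa<\frac{1-2d}{2+8/\tau}=\frac{\theta\tau}{\tau+4}.$$
Our range is strictly wider for every $\tau>0$. For $\tau=1/2$, as with Gaussian errors, the upper limit rises from $\theta/9$ to $\theta/4$.

(3). Their restriction $G_{\rm D}=o(n^{1-2\gamma_{\rm D}})$ implies the last condition in (7).

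## 4 Concluding Remarks

Under the stated conditions, and with probability tending to one, HDIC falls strictly along the OGA path until the last relevant variable enters, and rises strictly afterwards. Only models differing in one variable need to be compared, and the same comparisons decide the trimming step. Serial dependence and heteroscedasticity enter only through the sample covariances of the regressors, their inner products with the error, and the norm of the error.

Like the theorems of CGI, ours treat the intercepts as known. For the second stage, both also require the nonzero regression coefficients to be bounded away from zero. We have not removed these two restrictions.

## Appendix A Proofs of Theorems 1 and 2

The first two lemmas concern a generic regression $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol e$ with nonrandom $\boldsymbol\beta$. No independence between $\boldsymbol e$ and $\boldsymbol X$ is assumed. Let $\boldsymbol\Gamma$ be a correlation matrix satisfying (A5) with $K$ in place of $K_{\rm L}$, and put

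$$
\Delta=\max_{i,j}|\langle\boldsymbol X_i,\boldsymbol X_j\rangle_n-\Gamma_{ij}|,\qquad\rho=\max_j|\langle\boldsymbol X_j,\boldsymbol e\rangle_n|,\qquad L=\frac{2(1+M)}{\delta}.
$$

Write $\boldsymbol v(J)=\boldsymbol\beta-\hat{\boldsymbol\beta}(J)$, so that $\boldsymbol R_J=\boldsymbol e+\boldsymbol X\boldsymbol v(J)$. Regressing $\boldsymbol R_J$ on $\boldsymbol X_j$ alone shows that

$$
S(J)-S(J\cup\{j\})\ge\mu_j^2(J).\tag{A.1}
$$

**Lemma A.1.** *If $L\bar K\Delta\le1$, then $0<\|\boldsymbol X_j\|_n^2\le2$ for all $j$, and every $\boldsymbol v$ supported on a set $J$ with $1\le\sharp(J)\le K$ satisfies*

$$
\|\boldsymbol v\|_\infty\le L\max_{j\in J}|\langle\boldsymbol X_j,\boldsymbol X\boldsymbol v\rangle_n|.\tag{A.2}
$$

PROOF. Since $\delta<1$, we have $\Delta\le1/2$, which gives the first assertion.

For the second, we use the classical description of an inverse covariance matrix through regressions of each variable on the others. For $i\notin I$ and $\sharp(I)\le K$, let $\boldsymbol u(i,I)\in\mathbb R^p$ equal 1 at $i$, equal $-\boldsymbol\Gamma^{-1}(I)\boldsymbol g_i(I)$ on $I$, and vanish elsewhere. Then $\|\boldsymbol u(i,I)\|_1\le1+M$, and $\boldsymbol\Gamma\boldsymbol u(i,I)$ vanishes on $I$.

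Choose $i\in J$ with $|v_i|=\|\boldsymbol v\|_\infty$, and take $\boldsymbol u=\boldsymbol u(i,J\setminus\{i\})$. Then $\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol v=v_i\,\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u$ and $\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol u\ge\delta\|\boldsymbol u\|_2^2\ge\delta$. Hence

$$
\begin{aligned}
\delta\|\boldsymbol v\|_\infty&\le|\langle\boldsymbol X\boldsymbol u,\boldsymbol X\boldsymbol v\rangle_n|+\Delta\|\boldsymbol u\|_1\|\boldsymbol v\|_1\\
&\le(1+M)\Big\{\max_{j\in J}|\langle\boldsymbol X_j,\boldsymbol X\boldsymbol v\rangle_n|+\bar K\Delta\|\boldsymbol v\|_\infty\Big\}.
\end{aligned}
$$

As $(1+M)\bar K\Delta\le\delta/2$, (A.2) follows. □

**Lemma A.2.** *Let $N=\{j:\beta_j\neq0\}$ be nonempty and $b=\min_{j\in N}|\beta_j|$. Suppose that, for some positive numbers $\rho_n$,*

- *(i) $\bar K\Delta=o_p(1)$ and $\rho=O_p(\rho_n)$;*
- *(ii) $\|\boldsymbol e\|_n^2$ lies between two positive constants with probability tending to one;*
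- *(iii) $\|\boldsymbol\beta\|_1=O(1)$, $K\rho_n^2\to0$, $Kb^2\to\infty$, $\rho_n^2=o(G/n)$, and $G/n=o(b^2)$.*

*Then the output of OGA+HDIC+Trim satisfies $P(\hat N=N)\to1$.*

PROOF. By (i), Lemma A.1 applies with probability tending to one, and then $\|\boldsymbol y\|_n\le\sqrt2\|\boldsymbol\beta\|_1+\|\boldsymbol e\|_n$. Also $\sharp(N)\le\|\boldsymbol\beta\|_1^2/b^2$. Put $\omega=b^2/(8L^2)$. By (i)–(iii), there are constants $c,V>0$ such that, with probability tending to one,

$$
\begin{gathered}
\|\boldsymbol y\|_n^2\le V,\qquad\|\boldsymbol e\|_n^2-KL\rho^2\ge c,\qquad2L\rho\le b,\\
\sharp(N)+\frac V\omega\le K,\qquad\frac{2L^2\rho^2}{c}<\frac Gn<\frac\omega V.
\end{gathered}\tag{A.3}
$$

We show that $\hat N=N$ whenever (A.3) and the conclusions of Lemma A.1 hold.

Let $\sharp(J\cup N)\le K$. The vector $\boldsymbol v(J)$ is supported on $J\cup N$. Moreover $\boldsymbol X\boldsymbol v(J)=\boldsymbol R_J-\boldsymbol e$, and $\boldsymbol R_J$ is orthogonal to $\boldsymbol X_j$ for $j\in J$. Thus (A.2) gives inequality (2):

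$$
\|\boldsymbol v(J)\|_\infty\le L\Big\{\rho+\max_{j\in N\setminus J}|\langle\boldsymbol X_j,\boldsymbol R_J\rangle_n|\Big\}.
$$

If $N\not\subseteq J$, the left side is at least $b$. The maximum is then at least $b/L-\rho\ge b/(2L)$, so

$$
\max_{j\in N\setminus J}\mu_j^2(J)\ge\omega.\tag{A.4}
$$

If $N\subseteq J$, then $\|\boldsymbol v(J)\|_\infty\le L\rho$ and $\boldsymbol R_J$ is orthogonal to $\boldsymbol X\boldsymbol v(J)$. Therefore

$$
S(J)=\langle\boldsymbol R_J,\boldsymbol e\rangle_n\ge\|\boldsymbol e\|_n^2-\rho\|\boldsymbol v(J)\|_1\ge c.\tag{A.5}
$$

In the same case, setting the $j$th fitted coefficient to zero gives

$$
S(J\setminus\{j\})-S(J)\le\hat\beta_j^2(J)\|\boldsymbol X_j\|_n^2\le2L^2\rho^2\qquad\text{for }j\in J\setminus N.\tag{A.6}
$$

*OGA.* Suppose that $k\le V/\omega$ and $N\not\subseteq\hat J_k$. Then $\sharp(\hat J_k\cup N)\le K$ and $k<\bar K$. So iteration $k+1$ takes place, and by (A.1) and (A.4) it lowers $S$ by at least $\omega$. Since $0\le S\le V$, this cannot happen for all of $k=0,\dots,\lfloor V/\omega\rfloor$. Hence there is a first $m\ge1$ with $N\subseteq\hat J_m$, and each of the first $m$ iterations lowers $S$ by at least $\omega$. By (A.6), each later iteration lowers $S$ by at most $2L^2\rho^2$. By (A.5) and monotonicity, $S\ge c$ along the whole path.

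*HDIC.* Suppose that $J'$ is obtained by adding one variable to $J$, and that $S(J')\ge c$. With $D=S(J)-S(J')$, we have

$$
\frac DV\le\log\frac{S(J)}{S(J')}\le\frac Dc.
$$

By (A.3), the addition strictly lowers HDIC if $D\ge\omega$, and strictly raises it if $D\le2L^2\rho^2$. Consequently $\hat k=m$.

*Trim.* If $m=1$, then $\hat J_1=N$. Otherwise apply the same comparison to $J'=\hat J_m$ and $J=\hat J_m\setminus\{j\}$ for $j\in\hat J_m$. If $j\in N$, then $N\setminus J=\{j\}$, so (A.1) and (A.4) give $D\ge\omega$, and $j$ is kept. If $j\notin N$, then (A.6) gives $D\le2L^2\rho^2$, and $j$ is removed. □

It remains to check the hypotheses of Lemma A.2 in each stage. We use two standard facts. First, for martingale differences $\xi_t$ and $s\ge2$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) and Minkowski's inequality give

$$
\Big(E\Big|\sum_t\xi_t\Big|^s\Big)^{2/s}\le C_s\sum_t(E|\xi_t|^s)^{2/s}.\tag{A.7}
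$$

This extends to $L^2$-convergent series by Fatou's lemma. Second, the union bound and Markov's inequality give

$$
\max_{j\le k}E|U_j|^s\le C\quad\Longrightarrow\quad\max_{j\le k}|U_j|=O_p(k^{1/s}).\tag{A.8}
$$

**Lemma A.3.** *Let $\boldsymbol X=(x_{tj})$ and $\boldsymbol\eta=(\eta_t)$. In Model I or II, the moment bounds in (A1) imply*

$$
\max_jE|\langle\boldsymbol X_j,\boldsymbol\eta\rangle_n|^{q_1}\le Cn^{-\theta q_1}.\tag{A.9}
$$

*Under (A1) and (4), $\boldsymbol e=\boldsymbol\eta$ satisfies condition (ii) of Lemma A.2.*

PROOF. In Model II, the terms $x_{tj}\sigma_t\epsilon_t$ are martingale differences, and their $q_1$th moments are bounded by Hölder's inequality. So (A.7) gives (A.9).

In Model I, let $\gamma_\epsilon(k)=\sum_j\psi_j\psi_{j+|k|}$. This sequence is absolutely summable when $d=0$. When $d>0$ and $k\ge1$, splitting the sum at $j=k$ gives

$$|\gamma_\epsilon(k)|\le C\sum_{j\ge1}j^{d-1}(j+k)^{d-1}\le Ck^{2d-1}.$$

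In both cases $\sum_{|k|<n}|\gamma_\epsilon(k)|\le Cn^{2d}$. For constants $a_t$, the sum $\sum_{t=1}^na_t\epsilon_t$ is a linear combination of the independent $w_s$. Thus (A.7) yields

$$
\Big(E\Big|\sum_ta_t\epsilon_t\Big|^{q_1}\Big)^{2/q_1}\le C\,{\rm var}\Big(\sum_ta_t\epsilon_t\Big)\le Cn^{2d}\sum_ta_t^2.
$$

Apply this conditionally on the covariates, with $a_t=\sigma_tx_{tj}$. Since $E(\sum_t\sigma_t^2x_{tj}^2)^{q_1/2}\le Cn^{q_1/2}$ by (A1), we obtain (A.9).

For the second assertion, note that ${\rm cov}(\epsilon_1^2,\epsilon_{1+k}^2)\to0$. This is assumed in Model II. In Model I, the covariance equals $2\gamma_\epsilon^2(k)+(Ew_1^4-3)\sum_j\psi_j^2\psi_{j+k}^2$, which tends to zero. Because $\{\sigma_t\}$ is independent of $\{\epsilon_t\}$ and $E\sigma_t^4\le C$,

$$
E\Big\{\frac1n\sum_{t=1}^n\sigma_t^2(\epsilon_t^2-E\epsilon_1^2)\Big\}^2\le\frac Cn\sum_{k=0}^{n-1}|{\rm cov}(\epsilon_1^2,\epsilon_{1+k}^2)|\to0.
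$$

With (4), this gives $\|\boldsymbol\eta\|_n^2=(E\epsilon_1^2)\,n^{-1}\sum_tE\sigma_t^2+o_p(1)$. The leading term is eventually bounded away from 0 and $\infty$. □

**Proof of Theorem 1.** Apply Lemma A.2 with $\boldsymbol e=\boldsymbol\eta$, $\rho_n=\rho_{\rm L}$, and $(p,K,G)=(p_{\rm L},K_{\rm L},G_{\rm L})$. Condition (ii) is in Lemma A.3. Condition (iii) follows from (A3), (A4), (A6), and (5), because $b^{-2}=O(n^{\gamma_{\rm L}})$.

For (i), (A.8) and (A.9) give $\rho=O_p(n^{-\theta}p^{1/q_1})=O_p(\rho_{\rm L})$. Applying (A.8) to the $p^2$ pairs in (A2) gives $\Delta=O_p(n^{-1/2}p^{1/q_2})$. Let $a=\min\{1,1/\underline q-1/q_2\}>0$. Since $\bar K\le K^{1-a}p^a$ and $K\asymp\rho_{\rm L}^{-1}\to\infty$,

$$
\bar K\Delta=O_p(K^{1-a}\rho_{\rm L})=O_p(K^{-a})=o_p(1).\qquad\square
$$

The second stage needs one further estimate, for the remainder $\boldsymbol\Theta=(\Theta_t)$ in (3).

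**Lemma A.4.** *Under the conditions of Theorem 2, $\|\boldsymbol\Theta\|_n=o_p(n^{-\kappa})$.*

PROOF. Fix $\nu$ with $\kappa/\theta<\nu<\min\{1,\tau/2\}$. By (A0′), $P(|\eta_t|^{-4\nu}>u)\le Cu^{-\tau/(2\nu)}$ for large $u$, uniformly in $t$. This tail is integrable, so

$$
U_n:=n^{-1}\sum_t|\eta_t|^{-4\nu}=O_p(1).
$$

Put $h_t=\hat\eta_t-\eta_t$. As $\gamma_{\rm L}=0$, (A4) and (A6) show that $\sharp(N_{\rm L})$ is bounded. By Theorem 1, with probability tending to one, $h_t=\boldsymbol x_t^\top\boldsymbol v(N_{\rm L})$. The vector $\boldsymbol v(N_{\rm L})$ is supported on $N_{\rm L}$, and (A.2) and (A.9) give

$$
\|\boldsymbol v(N_{\rm L})\|_\infty\le L\max_{j\in N_{\rm L}}|\langle\boldsymbol X_j,\boldsymbol\eta\rangle_n|=O_p(n^{-\theta}).
$$

Since $Ex_{tj}^4\le C$, it follows that $n^{-1}\sum_th_t^4=O_p(n^{-4\theta})$. In particular, the event $\max_t|h_t|\le n$ has probability tending to one, and we work on it.

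Let $A_t=\max\{|\hat\eta_t|,\underline c_n^{1/2}\}$ and $B_t=\max\{|\eta_t|,\underline c_n^{1/2}\}$. Then

$$
\Theta_t=2\log\frac{A_t}{B_t}+\log\max\Big\{1,\frac{\underline c_n}{\eta_t^2}\Big\},\qquad\Big|\log\frac{A_t}{B_t}\Big|\le\log\Big(1+\frac{|h_t|}{\min\{A_t,B_t\}}\Big).
$$

If $|h_t|\le|\eta_t|/2$, then $\min\{A_t,B_t\}\ge|\eta_t|/2$, and the last logarithm is at most $2|h_t/\eta_t|\le2|h_t/\eta_t|^\nu$. Otherwise $|h_t/\eta_t|^\nu\ge1/2$, and the logarithm is at most $\log(1+n\underline c_n^{-1/2})\le C\log n$. Using also $\log\max\{1,u\}\le u^\nu/\nu$, we find in both cases that

$$
|\Theta_t|\le C(\log n)\,|h_t/\eta_t|^\nu+C(\underline c_n/\eta_t^2)^\nu.
$$

The Cauchy–Schwarz and Jensen inequalities now give

$$
\|\boldsymbol\Theta\|_n^2\le C(\log n)^2\Big(\frac1n\sum_th_t^4\Big)^{\nu/2}U_n^{1/2}+C\underline c_n^{2\nu}U_n=O_p\big(n^{-2\theta\nu}(\log n)^2\big).
$$

This is $o_p(n^{-2\kappa})$, because $\theta\nu>\kappa$. □

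**Proof of Theorem 2.** Apply Lemma A.2 to (3), with design $\boldsymbol Z=(z_{tj})$, error $\boldsymbol e=\boldsymbol\varepsilon+\boldsymbol\Theta$, and $\rho_n=\rho_{\rm D}$. Condition (iii) follows from (A3′), (A4′), (A6′), and (7). Condition (ii) follows from (6), the bound $E\varepsilon_t^2\le C$, and Lemma A.4.

For (i), (A2′) and (A.8) give $\Delta=O_p(n^{-1/2}p_{\rm D}^{1/q_4})$, so $K_{\rm D}\Delta=O_p(n^{\kappa-1/2})=o_p(1)$. In both models, $\{\varepsilon_t\}$ is independent of $\{\boldsymbol z_t\}$. Conditioning on $\{\varepsilon_t\}$ and using (A1′), we get

$$
E\Big|\sum_t\varepsilon_tz_{tj}\Big|^{q_3}\le CE\Big(\sum_t\varepsilon_t^2\Big)^{q_3/2}\le Cn^{q_3/2}.
$$

By (A.8), the Cauchy–Schwarz inequality, and Lemma A.4,

$$
\rho\le O_p(n^{-1/2}p_{\rm D}^{1/q_3})+(1+\Delta)^{1/2}\|\boldsymbol\Theta\|_n=O_p(\rho_{\rm D}).
$$

Thus $P(\hat N_{\rm D}=N_{\rm D})\to1$. Together with Theorem 1, this proves the result. □

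## Appendix B The Prediction Bound

Theorem 1 of CGI bounds the conditional prediction error of the first-stage fit, $Q_m=\boldsymbol v(\hat J_m)^\top\boldsymbol\Gamma\boldsymbol v(\hat J_m)$, by $O_p(m^{-1}+m\rho_{\rm L}^2)$ uniformly along the path. This too follows from Lemma A.1, combined with the standard greedy recursion of DeVore and Temlyakov (1996) and Barron et al. (2008).

**Proposition B.1.** *In Model I or II, assume the moment bounds in (A1), conditions (A2)–(A5), and $K=K_{\rm L}\asymp\rho_{\rm L}^{-1}$. Then $\max_{1\le m\le\bar K}mQ_m=O_p(1)$.*

PROOF. The verification of (i) in the proof of Theorem 1 used only these assumptions. So $K\rho=O_p(1)$, and we may suppose that $L\bar K\Delta\le1$. Fix a constant $B>\sup_n\|\boldsymbol\beta\|_1$.

For $\sharp(J)\le K$, let $\boldsymbol v=\boldsymbol v(J)$ and $\boldsymbol u=\sum_{i\notin J}\beta_i\boldsymbol u(i,J)$. Then $\|\boldsymbol u\|_1\le(1+M)B$, the vector $\boldsymbol v-\boldsymbol u$ is supported on $J$, and $\boldsymbol\Gamma\boldsymbol u$ vanishes on $J$. By (A.2), $\|\boldsymbol v-\boldsymbol u\|_1\le\bar KL(\rho+\Delta\|\boldsymbol u\|_1)$. Hence

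$$
\|\boldsymbol v\|_1\le T:=2(1+M)B+KL\rho=O_p(1).
$$

Put $a_k=S(\hat J_k)-\|\boldsymbol\eta\|_n^2-T\rho$. The identity

$$
S(J)=\|\boldsymbol\eta\|_n^2+\langle\boldsymbol\eta,\boldsymbol X\boldsymbol v\rangle_n+\langle\boldsymbol R_J,\boldsymbol X\boldsymbol\beta\rangle_n
$$

gives $a_k\le\sqrt2B\max_j\mu_j(\hat J_k)$. If $a_m>0$, then $a_k>0$ for all $k<m$, and (A.1) yields $a_k-a_{k+1}\ge a_k^2/(2B^2)$. It follows that $a_{k+1}^{-1}-a_k^{-1}\ge1/(2B^2)$. Thus $a_m\le2B^2/m$, a bound that is trivial if $a_m\le0$.

Finally, $\|\boldsymbol X\boldsymbol v\|_n^2=S(J)-\|\boldsymbol\eta\|_n^2-2\langle\boldsymbol\eta,\boldsymbol X\boldsymbol v\rangle_n$, so $Q_m\le a_m+3T\rho+T^2\Delta$. Therefore

$$
\max_{1\le m\le\bar K}mQ_m\le2B^2+3TK\rho+T^2\bar K\Delta=O_p(1).\qquad\square
$$
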